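# The Limits of Perturbative Planning in Graph-based Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak-coupling expansions make planning for large networks of agents tractable. We ask how much accuracy can be gained by carrying them to a higher order $k$. We consider continuous-time models in which each agent has at most $\Delta$ parents, which change transitions of total rate at most $\kappa$ by a relative amount $\varepsilon\le 1/2$. For a discount rate $\lambda$, let $\theta=\kappa\Delta\varepsilon^2/\lambda$. For $\Delta\ge13$ and $\lambda\le\kappa\Delta$, we show that the best worst-case evaluation error and planning regret at order $k$, with arbitrary resummation, are

$$\prod_{j=1}^{k+1}\Big(1+\frac1{j\theta}\Big)^{-1/2},$$

up to absolute constants multiplying the product and $\theta$. Accuracy thus improves only polynomially in the order, as $k^{-\Theta(1/\theta)}$. The lower bound uses agents with fast internal clocks and many states. A time-dependent resummation attains it. For two-state agents with $\Delta\varepsilon^2$ small and $\lambda\le\kappa$, we show that the best evaluation error decays geometrically instead.

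## 1 Introduction

Many control problems in epidemiology, ecology and engineering involve a large number of agents that interact over a network. Graph-based Markov decision processes (GMDPs) describe such systems by local transition rates, rewards and policies (Sabbadin, Peyrard, and Forsell 2012). As the joint state space is exponentially large, even the value of a single policy usually has to be approximated.

Linzner and Koeppl (2020) approach this problem by perturbation theory. Following Plefka (1982) and their work on continuous-time Bayesian networks (Linzner and Koeppl 2018), they expand a variational bound in the coupling $\varepsilon$ and neglect a remainder $o(\varepsilon)$. The natural way to improve such a method is to keep more orders. Higher-order expansions exist for other dynamics (Aguilera, Moosavi, and Shimazaki 2021), as do resummed ones (Harsh and Sollich 2026). To our knowledge, the best accuracy available at a given order has not been determined.

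Rigorous results are known for related questions. Lacker, Yeung, and Zhou (2024) give sharp bounds on the mean-field error for pairwise interacting diffusions. Hess-Childs and Rowan (2023) control corrections in the inverse number of particles. Locality of value functions is known under Dobrushin-type conditions (Qu et al. 2020), which in our notation bound $\varepsilon\Delta$ in the worst case. Closest to our question, Wild and Alhambra (2023) resum cluster expansions of quantum dynamics by analytic continuation. Their method needs an order exponential in time, and they conjecture that the resulting cost is unavoidable for analytic continuation.

In this work, we prove lower and upper bounds for GMDPs that match at every order, up to absolute constants in the prefactor and in $\theta$. The lower bound holds for every resummation and for self-consistent choices of the uncoupled process. It gives a counterpart of the Wild–Alhambra conjecture for Markov dynamics, though it does not settle the quantum case. It is a limit on perturbative methods and does not apply to simulation of the full network.

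Section 2 defines methods of order $k$. Section 3 states the main theorem and constructs the hard problem, and Section 4 gives the matching method. Section 5 treats two-state agents. Detailed derivations are in the appendices.

## 2 Background

**Continuous-time GMDPs.** Each agent $n\in\{1,\dots,N\}$ has finitely many states and actions, and a parent set $\mathrm{pa}(n)$ of size at most $\Delta$. Its transition rates and its reward $R_n$ depend on its state $x_n$, its action and the configuration $u_n$ of its parents. Its policy draws the action given $(x_n,u_n)$. Initial states are independent. We normalize $\sum_n\max|R_n|\le1$. Rewards can be made negative by a shift, which changes neither errors nor regrets.

Averaging rates and rewards over a policy $\pi$ gives a Markov chain $X(t)$ and a total reward $R(X(t))$. With discount factor $\gamma=e^{-\lambda}$, the normalized value is

$$J^\pi=\int_0^\infty\lambda e^{-\lambda t}\,\mathsf E[R(X(t))]\,dt .$$

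**Weak Coupling.** As in Linzner and Koeppl (2020), the coupling is measured relative to the uncoupled rates.

**Definition 1.** A GMDP is *weakly coupled* under $\pi$ if its policy-averaged rates for $x\to y$ are given in the form

$$w_n(x,y)\,[1+\varepsilon g_n(x,y;u)],\qquad |g_n|\le1. \tag{1}$$

For every $n$ and $x$, the sum of $w_n(x,y)$ over those $y$ with $g_n(x,y;\cdot)\not\equiv0$ must be at most $\kappa$. Agents without parents have $g_n=0$. A *planning problem* is a GMDP with a set $\Pi$ of policies, under each of which it is weakly coupled.

We do not bound the number of states or the rates of uncoupled transitions.

**Methods of Order $k$.** A term of order $k$ in $\varepsilon$ involves the couplings of at most $k$ agents. We therefore give a method the exact solution of every system in which at most $k$ agents are coupled.

**Definition 2.** A *probe of order $k$* selects $\pi\in\Pi$ and a set $I$ of at most $k$ agents. It replaces the rates of every agent that has parents by

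$$\tilde w_n(x,y;t)+\mathbb 1[n\in I]\,\varepsilon_n(t)\,w_n(x,y)\,g_n(x,y;u).$$

Here $\tilde w_n$ and $\varepsilon_n$ are any bounded, piecewise continuous functions of time that keep the rates non-negative. The probe returns the law of the process $R(X(t))$, $t\ge0$. A *method of order $k$* is a possibly randomized rule that depends on the reward only through the answers to these probes.

A method may use all probes, the full dynamics and unlimited computation. It has access to the Taylor coefficients of $J^\pi$ up to order $k$. To see this, give each agent its own parameter $\varepsilon_n$. A monomial of degree at most $k$ contains at most $k$ of them, so its coefficient is determined by probes. The same holds for the log-likelihood $\ln\mathsf E\exp\int_0^TR\,dt$ used in planning via inference. Padé, Borel and all other resummations of these coefficients are thus included.

The rates $\tilde w_n$ allow expansions around a self-consistent product process, in the style of Plefka. That process must be computed from the dynamics or from probes, and must leave parentless agents unchanged.

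We write $\mathcal E_k$ for the infimum, over methods of order $k$, of the worst-case expected error $|\hat J^\pi-J^\pi|$. We define $\mathcal R_k$ in the same way for the regret $\sup_{\pi\in\Pi}J^\pi-J^{\hat\pi}$. The worst case is over all planning problems with the given $(\varepsilon,\kappa,\Delta,\lambda)$ and, for $\mathcal E_k$, over $\pi\in\Pi$.

## 3 A Lower Bound for GMDPs

We define

$$\theta=\frac{\kappa\Delta\varepsilon^2}{\lambda},\qquad B_K(\theta)=\prod_{j=1}^K\Big(1+\frac1{j\theta}\Big)^{-1/2},\qquad C=4\cdot10^5 .$$

No constant has been optimized.

**Theorem 1 (Accuracy at order $k$).** *Let $0<\varepsilon\le1/2$, $\Delta\ge13$ and $0<\lambda\le\kappa\Delta$. For every $k\ge0$,*

$$\tfrac12B_{k+1}(\theta/C)\;\le\;\mathcal E_k,\ \mathcal R_k\;\le\;4B_{k+1}(100\,\theta).$$

*The upper bound holds for all $\Delta\ge1$ and $\lambda>0$.*

The $j$-th factor of $B_K(\theta)$ is about $\sqrt{j\theta}$ while $j\ll1/\theta$, and tends to one afterwards. Additional orders thus help considerably at first and very little later on.

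**Corollary 1.** *Under the assumptions of Theorem 1:*

1. *As $k\to\infty$, both $\mathcal E_k$ and $\mathcal R_k$ are $k^{-\Theta(1/\theta)}$.*
2. *As $\theta\to\infty$, the least order with error or regret at most $1/4$ is $e^{\Theta(\theta)}$.*
3. *For every fixed $\varepsilon$, the worst-case error of the Taylor polynomial of $J^\pi$ of degree $k$ is unbounded in $k$.*

*Proof.* The first claim follows from $\ln B_K(\theta)=-(\ln K)/(2\theta)+O_\theta(1)$. For the second, we use $B_K(\theta)\ge(eK)^{-1/(2\theta)}$, and $B_K(\theta)\le(K+1)^{-1/(2\theta)}$ for $\theta\ge1$.

If the errors in the third claim were bounded, the $j$-th coefficient would be $O(\varepsilon^{-j})$ uniformly over all $(w,g,R)$. The value is a rational function of the coupling, so at coupling $\varepsilon/2$ it would equal its Taylor series, with truncation error $O(2^{-k})$. This contradicts the first claim. ∎

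**A Hard Planning Problem.** Let $K=k+1$. We build a network that multiplies weak signals along a binary tree with $K$ nodes. Multiplication adds orders in $\varepsilon$, so order $K$ is reached after about $\log_2K$ rounds. Majority votes keep the signal from decaying, as in von Neumann (1956). Random signs hide it from every probe, in the spirit of Cai, Fürer, and Immerman (1992).

Let $m=\lfloor(\Delta-7)/6\rfloor$ and let $\Lambda$ be a large rate. A *block* $v$ consists of one *key* and $m$ *voters*.

- The key has no parents. Its state $\xi_v$ starts at $0$ and jumps once, at rate $\Lambda$, to a uniform sign.
- A voter has a counter and a tally, both starting at $0$. The counter ticks at rate $\Lambda$ until it reaches a final value.
- One voter of each block adds a uniform $\pm\frac12$ to its tally at its first tick. This breaks ties.

The *output* of the block is $Y_v=\xi_v\,\mathrm{sgn}(\text{sum of its tallies})$, with $\mathrm{sgn}(0)=0$.

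Blocks have types $j\in\{1,\dots,K\}$. We start from one root block of type $1$. For each $j'\in\{2j,2j+1\}$ with $j'\le K$, a block $v$ of type $j$ has three private input blocks of type $j'$. We set

$$G_v=\prod_{j'}\mathrm{sgn}(\text{sum of the outputs of the three inputs of type }j'),$$

where an empty product is $1$. The parents of a voter are its key and all agents of the input blocks. There are at most $1+6(m+1)\le\Delta$ of them.

Type $j$ has level $i(j)=\lfloor\log_2j\rfloor$. Level $i$ receives a time window $[t_i,t_i+\ell_i]$ of length

$$\ell_i=\min(2^i,L)/\lambda,\qquad L=108/\theta .$$

The windows are placed in order of decreasing level. Each is preceded by a positive gap, and the gaps sum to $1/(10\lambda)$. The last window ends at $T=\sum_i\ell_i+1/(10\lambda)$.

A voter of level $i$ can vote at the ticks whose index lies in $(\Lambda t_i,\Lambda(t_i+\ell_i)]$, and stops after the last of them. Such a tick changes the tally by $\pm1$ at rate

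$$\tfrac\kappa2\,(1\pm\varepsilon\,\xi_vG_v),$$

and leaves it unchanged at rate $\Lambda-\kappa$. This has the form (1).

Only one agent has a choice of action. This *decision agent* has no parents, and its state $x_d$ jumps once, at rate $\Lambda$, from $0$ to its action $a\in\{\pm1\}$. Finally, an *observer* has the decision agent and the root block as parents, and receives the only reward,

$$R^\pm=\pm\,x_d\,Y_{\mathrm{root}}\,\mathbb 1[\text{all root voters have stopped}].$$

This defines two problems $\mathcal P^+$ and $\mathcal P^-$ with the same dynamics, in which all policies are admissible. If $\bar a$ is the mean action of the decision agent in state $0$, their values are $\pm\bar a\,\delta$ for a number $\delta$ that does not depend on the policy.

**Proposition 1.** *Under the assumptions of Theorem 1, $\delta\ge\frac12B_K(\theta/C)$ for all sufficiently large $\Lambda$.*

*Proof.* For large $\Lambda$, the levels vote one after another with high probability. Each block then transmits $G_v$ through an independent binary symmetric channel. We bound the resulting recursion in Appendix A. ∎

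**Proposition 2.** *Every probe of order $k$ has the same answer in $\mathcal P^+$ and $\mathcal P^-$.*

*Proof.* Let $I$ be the set chosen by the probe. Define $s_j=1+\sum_{j'}s_{j'}$, summing over the input types of $j$, so that $s_1=K$. The *cone* of a block consists of the block and all blocks upstream of it.

We claim the following. If the cone of a block $v$ of type $j$ contains fewer than $s_j$ agents of $I$, then negating a suitable set of its keys negates $Y_v$, and preserves $\xi_{v'}G_{v'}$ for every block $v'$ of the cone that has a voter in $I$.

If $v$ has no voter in $I$, we negate $\xi_v$ alone. Otherwise, $s_j\ge2$ and the input cones together contain fewer than $\sum_{j'}s_{j'}$ agents of $I$. For some $j'$, each of the three input cones of type $j'$ therefore contains fewer than $s_{j'}$. By induction we negate their three outputs, which negates $G_v$. We also negate $\xi_v$. This preserves $\xi_vG_v$ and negates $Y_v$, proving the claim.

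As $|I|<K$, the claim applies to the root. In the probe, keys keep their symmetric dynamics and voters outside $I$ ignore their parents. The negation thus preserves the law of the probed process and maps $R^+$ to $R^-$. ∎

*Proof of the lower bound in Theorem 1.* The output of a method of order $k$ has the same law in both problems. For $\bar a=1$ the true values are $\pm\delta$, so the expected error is at least $\delta$ in one of them. The optimal value is $\delta$ in both problems, while the two expected values of the returned policy sum to zero. Hence the expected regret is also at least $\delta$ in one of them. ∎

*Remark.* Linzner and Koeppl (2020) evaluate a policy by averaging the reward over a self-consistent product process. This is a probe of order $0$, so its worst-case error is $\Omega(\min(1,\sqrt\theta))$. This is consistent with their $o(\varepsilon)$ expansion, which concerns the Kullback–Leibler term.

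Their reward-dependent forward–backward equations also have a solution that misses the signal. Under the uncoupled law, each key and the sign of its block's tally are independent and symmetric. Thus $g_n$ averages to zero over the parents, and the reward has mean zero given any single agent. The uncoupled marginals with constant multipliers therefore solve these equations in both problems, for every policy.

## 4 Resummed Inference

We now construct a method that attains the bound. It uses analytic continuation, as in Barvinok (2016) and Wild and Alhambra (2023), but the change of variables depends on time. Let $\beta=100\kappa\Delta\varepsilon^2$ and $q_s=1-e^{-\beta s}$. At time $s$, we replace $\varepsilon$ in (1) by

$$z(s,\zeta)=\varepsilon\,\frac{\zeta(1-q_s)}{1-\zeta q_s}. \tag{2}$$

The fraction is the generating function of a Yule process, familiar from the sums of Wild (1951). Let $F_t(\zeta)=\sum_jc_j(t)\zeta^j$ be the mean reward at time $t$, computed from the master equation with these possibly complex rates. Then $F_t(1)$ is the true mean reward. Giving each agent its own $\zeta_n\in[0,1]$ shows, as before, that probes of order $k$ determine $c_0,\dots,c_k$.

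**Proposition 3.** *Let $0<\varepsilon\le1/2$ and $t>0$. Then $F_t$ is holomorphic for $|\zeta|<1/q_t$, and $|F_t(\zeta)|\le2$ for $|\zeta|\le q_t^{-1/2}$.*

*Proof.* For $s\le t$, the rates are holomorphic in the larger disc, and hence so is the solution of the master equation. For the bound, we compare the complex process with a real one in $\chi^2$-divergence (Appendix B) and insert the schedule (2) (Appendix C). ∎

Let $\nu_S^{(j)}$ be the coefficient of $\zeta^j$ in the marginal of a set $S$ of agents. Expanding (2) gives

$$\dot\nu^{(j)}_S=\mathcal L_S\nu_S^{(j)}+\varepsilon(1-q_t)\sum_{i=1}^jq_t^{i-1}\sum_{n\in S}\mathcal G_{n,S}\,\nu^{(j-i)}_{S\cup\mathrm{pa}(n)}. \tag{3}$$

Here $\mathcal L_S$ is the uncoupled master operator, and $\mathcal G_{n,S}$ applies the master operator with rates $w_ng_n$ and marginalizes to $S$. At time zero, $\nu_S^{(0)}$ is the initial marginal and the other coefficients vanish.

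---

**Algorithm 1** Resummed policy evaluation

1. **Input:** a policy $\pi$ and an order $k$.
2. Solve (3) for $j\le k$ and $S=\{n\}\cup\mathrm{pa}(n)$, for all $n$, together with the equations these refer to.
3. Obtain $c_j(t)$ by summing each $R_n$ against its marginal $\nu_S^{(j)}(t)$ and adding over $n$.
4. **Output:** $\displaystyle\hat J^\pi=\int_0^\infty\lambda e^{-\lambda t}\sum_{j=0}^k\big(1-q_t^{\,k+1-j}\big)c_j(t)\,dt$.

---

Only sets of at most $1+(k+1)\Delta$ agents occur. For fixed $k$, $\Delta$ and number of local states, the number of equations is linear in $N$.

**Proposition 4.** *For $0<\varepsilon\le1/2$, Algorithm 1 satisfies $|\hat J^\pi-J^\pi|\le2B_{k+1}(100\,\theta)$.*

*Proof.* We use a classical summation method going back to Babenko (1958). Let $0<r<1$, and let $F(\zeta)=\sum_jc_j\zeta^j$ be holomorphic near the disc $|\zeta|\le1/r$ and bounded by $2$ on it. With the Poisson kernel $P_r(\alpha)=\sum_{l\in\mathbb Z}r^{|l|}e^{il\alpha}$, comparing coefficients gives

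$$F(1)-\sum_{j<K}\big(1-r^{2(K-j)}\big)c_j=\frac{r^K}{2\pi}\int_0^{2\pi}F(e^{i\alpha}/r)\,e^{-iK\alpha}P_r(\alpha)\,d\alpha. \tag{4}$$

The kernel is positive with mean one, so the modulus is at most $2r^K$. We apply this to $F_t$ with $r^2=q_t$ and $K=k+1$. By Cauchy–Schwarz and the beta integral,

$$|\hat J^\pi-J^\pi|\le2\Big(\int_0^\infty\lambda e^{-\lambda t}q_t^K\,dt\Big)^{1/2}=2\prod_{j=1}^K\Big(\frac{j\beta}{j\beta+\lambda}\Big)^{1/2}.$$

As $\beta/\lambda=100\,\theta$, this is the claim. ∎

Maximizing $\hat J^\pi$ over $\Pi$, to arbitrary precision, gives a regret of at most twice this error. This completes the proof of Theorem 1. We make no claim about the cost of that maximization.

## 5 Two-State Agents

The voters of Section 3 accumulate weak evidence over a long time. Agents with two states, as in models of opinion dynamics and synchronization, cannot do this. Let $\mathcal E_k^{(2)}$ be the minimax error when every agent has two states.

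**Theorem 2.** *Let $\Delta\ge3$, $15\Delta\varepsilon^2<1$ and $0<\lambda\le\kappa$. For every $k\ge0$,*

$$\big(\Delta\varepsilon^2/128\big)^{(k+1)/2}\le\mathcal E_k^{(2)}\le2\big(15\Delta\varepsilon^2\big)^{(k+1)/2}.$$

*The upper bound holds for all $\lambda>0$.*

*Proof.* For the upper bound, we retain the dissipation in the hierarchy of Appendix B. For the lower bound, we use a tree of majorities hidden by keys. The derivation is in Appendix D. ∎

Convergence is thus geometric for $\varepsilon$ up to order $1/\sqrt\Delta$, uniformly in the discount rate. This exceeds the Dobrushin scale $1/\Delta$. Similar square roots appear for noisy circuits (Evans and Schulman 1999) and for zeros of static partition functions (Barvinok 2024).

## 6 Conclusion

Under the assumptions of Theorem 1, the worst-case accuracy of perturbative planning at each order is governed by the single parameter $\theta=\kappa\Delta\varepsilon^2/\lambda$. The Taylor series has no radius of convergence that is uniform over models. A resummation converges polynomially in the order, and no method in the sense of Definition 2 improves its exponent by more than a constant factor. The exact constant remains open, as does the rate for an intermediate number of states or for bounded clock rates.

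## Appendix A – Value of the Hard Problem

**Reduction to a recursion.** Until it stops, every key, voter and decision agent jumps at total rate $\Lambda$, whatever its parents do. We may therefore draw all jump times first. The network does not grow with $\Lambda$. So with probability tending to one as $\Lambda\to\infty$, all keys and the decision are set before any vote, and each level stops before the next one starts voting.

Condition on such jump times. Then $\xi_vG_v\in\{\pm1\}$ is constant while block $v$ votes. Its final output is $Y_v=G_vZ_v$, where $Z_v$ is the sign of $\xi_vG_v$ times its total tally. The conditional law of $Z_v$ does not depend on the keys or on the votes of other blocks of the same or earlier windows. Hence the $Z_v$ are independent.

By the Poisson limit theorem, the mean of $Z_v$ at level $i$ tends to

$$\eta_i=\mathsf P(U>0)-\mathsf P(U<0).$$

Here $U$ is the difference of independent Poisson variables with means $V(1\pm\varepsilon)/2$, and $V=m\kappa\ell_i$. The majority of three independent signs of mean $\sigma$ has mean $(3\sigma-\sigma^3)/2$. The limiting mean output of type $j$ is thus

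$$\sigma_j=\eta_{i(j)}\prod_{j'}\frac{3\sigma_{j'}-\sigma_{j'}^3}{2}\;\ge\;\eta_{i(j)}\prod_{j'}\sigma_{j'}. \tag{5}$$

The time at which the root stops tends to $T$ in probability. Dominated convergence gives $\delta\to e^{-\lambda T}\sigma_1$.

**A single block.** Let $V'=V\sqrt{1-\varepsilon^2}$ and $\tau=\operatorname{artanh}\varepsilon\ge\varepsilon$. Let $U_0$ be the difference of two independent Poisson variables of mean $V'/2$. Comparing the Poisson weights gives $\mathsf P(U=u)=e^{V'-V}e^{\tau u}\,\mathsf P(U_0=u)$. Consequently,

$$1-\eta_i=e^{V'-V}\,\mathsf Ee^{-\tau|U_0|}\le e^{V'-V}\le e^{-\varepsilon^2V/2}, \tag{6}$$

$$\eta_i=e^{V'-V}\,\mathsf E\sinh(\tau|U_0|)\ge(1-\eta_i)\,\varepsilon\,\mathsf E|U_0|. \tag{7}$$

As $m\ge\Delta/18$, we have $\varepsilon^2V\ge6\min(2^i/L,1)$. If $2^i\ge L$, then (6) gives $\eta_i\ge0.95$.

If $2^i<L$, then $\lambda\le\kappa\Delta$ gives $V'\ge V/2\ge1/36$. We have $\mathsf EU_0^2=V'$ and $\mathsf EU_0^4=3V'^2+V'$. By Hölder's inequality,

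$$\mathsf E|U_0|\ge\frac{(\mathsf EU_0^2)^{3/2}}{(\mathsf EU_0^4)^{1/2}}=\sqrt{\frac{V'}{3+1/V'}}\ge\sqrt{\frac V{78}} .$$

Thus $\varepsilon\,\mathsf E|U_0|\ge\sqrt{2^i/(13L)}$, and (7) yields $\eta_i\ge\frac15\sqrt{2^i/L}$.

**The whole tree.** Let $\mathcal T=\{j\le K:2^{i(j)}<L\}$. If $j\notin\mathcal T$, no input type of $j$ lies in $\mathcal T$. Induction in (5) then gives $\sigma_j\ge0.9$, because $0.95\cdot0.9855^2>0.9$.

At most $|\mathcal T|+1$ types outside $\mathcal T$ are the root or an input of a type in $\mathcal T$. Using $2^{i(j)}>j/2$, we obtain

$$\sigma_1\ge0.9\prod_{j\in\mathcal T}\big(0.9\,\eta_{i(j)}\big)\ge0.9\prod_{j\in\mathcal T}\Big(\frac{62L}{j}\Big)^{-1/2}.$$

It remains to bound the discount. Put $x_j=\min(1,L/j)$. The sum of $x_j$ over $2^{i-1}<j\le2^i$ is at least $\frac12\min(2^i,L)$. Every level has $2^i\le K$, so $\lambda T\le0.1+2\sum_{j\le K}x_j$.

For $j\in\mathcal T$ we use $62e^{4x_j}\le3400$. For $j\notin\mathcal T$, convexity gives $e^{4x_j}\le1+54L/j$. Together,

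$$e^{-\lambda T}\sigma_1\ge0.9\,e^{-0.1}\prod_{j=1}^K\Big(1+\frac{3400L}{j}\Big)^{-1/2}\ge0.8\,B_K(\theta/C).$$

This proves Proposition 1.

## Appendix B – A $\chi^2$-Hierarchy for Complex Couplings

We adapt the subset hierarchy of Lacker, Yeung, and Zhou (2024), with the $\chi^2$-divergence used by Hess-Childs and Rowan (2023), to jump processes with complex rates.

Let $\nu$ solve the master equation with a continuous complex coupling $z(s)$ in place of $\varepsilon$. Let $\mu$ solve it with a real, piecewise constant coupling $z_0(s)\in[0,\frac12]$ and the same initial law. We assume that this law has full support, so that $\mu>0$. The resulting bounds on rewards extend to every initial law by continuity.

For a set $S$ of agents, define

$$f_S=\nu_S/\mu_S,\qquad A_S=\mathsf E_\mu|f_S|^2,\qquad S^n=S\cup\mathrm{pa}(n).$$

Then $A_S(0)=1$ and $A_\emptyset\equiv1$. Moreover, $f_S=\mathsf E_\mu[f_{S'}\mid x_S]$ whenever $S\subseteq S'$.

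Consider a transition $x\to x'$ of the configuration of $S$, made by agent $n$ with uncoupled rate $w>0$ and coupling function $g$. Write $f=f_S$ and $\bar g=\mathsf E_\mu[g\mid x]$. Its flux under $\mu$ is $\Phi=\mu_S(x)\,w\,(1+z_0\bar g)$. Its flux under $\nu$ is $f(x)\Phi+D$, where

$$D=\mu_S(x)\,w\,\Big\{(z-z_0)\,\bar g\,f(x)+z\,\mathsf E_\mu\big[(g-\bar g)(f_{S^n}-f)\mid x\big]\Big\}.$$

Let $\nabla f=f(x')-f(x)$. Differentiating $A_S=\sum_x|\nu_S(x)|^2/\mu_S(x)$ gives

$$\begin{aligned}\dot A_S&=\sum_{x\to x'}\Big\{2\,\mathrm{Re}\big[\overline{\nabla f}\,(f(x)\Phi+D)\big]-\big(|f(x')|^2-|f(x)|^2\big)\Phi\Big\}\\&=\sum_{x\to x'}\Big\{2\,\mathrm{Re}\big[\overline{\nabla f}\,D\big]-|\nabla f|^2\Phi\Big\}.\end{aligned} \tag{8}$$

We have $\bar g^2+\mathrm{Var}_\mu(g\mid x)\le1$. By Cauchy–Schwarz, the squared modulus of the braces in $D$ is therefore at most

$$|z-z_0|^2|f(x)|^2+|z|^2\,\mathsf E_\mu\big[|f_{S^n}-f|^2\mid x\big].$$

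Also, $D=0$ for uncoupled transitions, and $\mathsf E_\mu|f_{S^n}-f|^2=A_{S^n}-A_S$. If $\kappa_n$ bounds the total rate $w$ of the coupled transitions out of each state of agent $n$, then

$$\sum_{\text{transitions of }n}\frac{|D|^2}{\Phi}\le\frac{\kappa_n}{1-z_0}\Big\{|z-z_0|^2A_S+|z|^2(A_{S^n}-A_S)\Big\}. \tag{9}$$

Each term of (8) is at most $|D|^2/\Phi$. Hence

$$\dot A_S\le2\kappa\sum_{n\in S}\Big\{|z-z_0|^2A_S+|z|^2(A_{S^n}-A_S)\Big\}. \tag{10}$$

This finite linear system has non-negative off-diagonal coefficients, so the comparison principle applies. Let

$$\dot\psi=2\kappa\Delta\big(|z-z_0|^2+|z|^2\psi\big),\qquad\psi(0)=0. \tag{11}$$

While $\psi<1$, the function $b=(1-\psi)^{-1/\Delta}\ge1$ satisfies

$$\dot b/b\ge2\kappa\big\{|z-z_0|^2+|z|^2(b^\Delta-1)\big\}.$$

As $|S^n|\le|S|+\Delta$, the family $b^{|S|}$ is a supersolution of (10), and $A_S\le b^{|S|}$.

Suppose now that $\psi(t)\le\frac12$. Then every set with $|S|\le\Delta+1$ satisfies $\sum_x|\nu_S(x)|\le A_S^{1/2}\le2$ at time $t$. By the normalization of the rewards, the mean reward under $\nu(t)$ has modulus at most $2$.

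## Appendix C – The Coupling Schedule

Fix $t>0$, $r=\sqrt{q_t}$ and $|\zeta|\le1/r$. By continuity we may assume $\zeta\notin\{0,1\}$. We show that $\psi(t)\le\frac12$ for a suitable $z_0$. Write $z=\varepsilon\phi$ in (2), and note that $2\kappa\Delta\varepsilon^2=\beta/50$. For $s\le t$ we have $|\zeta|q_s\le\sqrt{q_s}$, so

$$|\phi(s)|\le\frac{1-q_s}{r(1-\sqrt{q_s})}\le\frac2r .$$

**Short times.** If $\beta t\le1$, we take $z_0=0$. Then $r^2\ge\beta t/2$, and $\int_0^t|\phi|^2\le8/\beta$. Solving (11) gives $\psi(t)\le e^{8/50}-1<\frac12$.

**Long times.** If $\beta t>1$, then $|\phi|\le3$ and $|1-\phi|\le4$ on $[0,t]$. From (2),

$$\Big|\frac{1-\phi(s)}{\phi(s)}\Big|=\Big|\frac{1-\zeta}{\zeta}\Big|e^{\beta s}=e^{\beta(s-s_0)}$$

for some real $s_0$. We take $z_0=\varepsilon$ before $s_0$ and $z_0=0$ afterwards. For $0\le s\le t$ this gives

$$|z-z_0|\le4\varepsilon\,e^{-\beta|s-s_0|},\qquad\int_s^t|\phi|^2\le9(s_0-s)_++\frac8\beta .$$

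Variation of constants in (11) yields

$$\psi(t)\le\frac{16\beta}{50}\,e^{8/50}\int_{\mathbb R}e^{-2\beta|s-s_0|+\frac{9\beta}{50}(s_0-s)_+}\,ds=16\,e^{0.16}\Big(\frac1{91}+\frac1{100}\Big)<\frac12 .$$

With Appendix B, this proves Proposition 3.

## Appendix D – Bounds for Two-State Agents

**Upper bound.** In Appendix B, take $z_0=0$ and a constant $z$ with $|z|^2\le1/(15\Delta)$. Let $\kappa_n$ be the larger of the two uncoupled rates of agent $n$, and let $y_n$ be the target of that transition. Let $\tilde f$ be $f_S$ with $x_n$ set to $y_n$. This function does not depend on $x_n$, and conditional expectation minimizes the mean square error. Therefore

$$\sum_{\text{transitions of }n}|\nabla f|^2\Phi\ge\kappa_n\,\mathsf E_\mu|f_S-\tilde f|^2\ge\kappa_n(A_S-A_{S\setminus n}).$$

Each term of (8) is at most $2|D|^2/\Phi-\frac12|\nabla f|^2\Phi$. With (9), we obtain

$$\dot A_S\le\sum_{n\in S}\kappa_n\Big\{2|z|^2A_{S^n}-\tfrac12(A_S-A_{S\setminus n})\Big\}.$$

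The off-diagonal coefficients are again non-negative. For $b=1+1/\Delta$, the constant family $b^{|S|}$ is a supersolution, since for $\Delta\ge3$

$$2|z|^2b^\Delta\le\frac{2e}{15\Delta}\le\frac1{2(\Delta+1)}=\tfrac12(1-b^{-1}).$$

Thus $A_S\le4$ for $|S|\le\Delta+1$, and the mean reward has modulus at most $2$ at all times. We put $z=\varepsilon\zeta$, apply (4) with $r^2=15\Delta\varepsilon^2$, and integrate over time. This gives the upper bound in Theorem 2.

**Lower bound.** Let $m$ be the largest odd number with $m\le\Delta-2$, so that $m\ge\Delta/4$. A block now has a frozen key $\xi$ and $m$ voters, all starting from independent uniform signs. Its output is $\xi$ times the majority of its voters.

The root block has depth $1$. Every voter of depth $j<K$ has a private input block of depth $j+1$, whose output we call $Y$. At depth $K$ we put $Y=1$. A voter moves from $-y$ to $y$ at rate $\frac\kappa2(1+\varepsilon y\xi Y)$. It has at most $m+2\le\Delta$ parents. An observer receives the reward $\pm Y_{\mathrm{root}}$.

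Given a probe, we negate the root key. Recursively, whenever the key of a voter in $I$ is negated, we negate the key of its input block. Reaching a voter in $I$ at depth $K$ would require $|I|\ge K$. So all probed rates are preserved and the reward is negated. As before, the error is at least the value $J$ for the reward $+Y_{\mathrm{root}}$.

Within a block of depth $j$, the products $\xi x_n(t)$ are independent with a common mean $u_j(t)$. Let $y_j(t)$ be the mean output, with $y_{K+1}=1$. Then

$$\dot u_j=\kappa(\varepsilon y_{j+1}-u_j),\qquad u_j(0)=0,\qquad y_j=M(u_j),$$

where $M(u)$ is the mean of the majority of $m$ independent signs of mean $u$. In particular, $0\le u_j\le\varepsilon$. On this interval, $m\varepsilon^2\le1$ gives

$$M'(u)=m\binom{m-1}{(m-1)/2}2^{1-m}(1-u^2)^{(m-1)/2}\ge\tfrac12\sqrt{m/2}\ge\sqrt{\Delta/32}.$$

Let $\hat y_j=\int_0^\infty\lambda e^{-\lambda t}y_j(t)\,dt$. Using $M(0)=0$ and $\lambda\le\kappa$,

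$$\hat y_j\ge\sqrt{\frac\Delta{32}}\,\frac{\kappa\varepsilon}{\kappa+\lambda}\,\hat y_{j+1}\ge\sqrt{\frac{\Delta\varepsilon^2}{128}}\;\hat y_{j+1}.$$

Hence $J=\hat y_1\ge(\Delta\varepsilon^2/128)^{K/2}$, which completes the proof of Theorem 2.
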